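# Normal Approximation in Stochastic Programming with Convex Simple Recourse under Arbitrary Convex Constraints

Claude

*Autonomous unpublished manuscript*

We study the distribution of the optimal solution computed from $N$ observations in a stochastic program with convex simple recourse and a nonrandom matrix $A$. The constraints may be any closed convex set, ties are broken by least norm, and the dimension $d$ of the set of admissible vectors $Ax$ may grow with $N$. Three results are proved:

(i) For independent right-hand sides, this distribution is exactly preserved when each empirical penalty is replaced by a penalty depending on one random number only (Section 2).

(ii) Under local conditions on strong convexity, moments and variances, and for $N\ge Cd$, the optimal $Ax$ is within truncated Wasserstein distance $C\sqrt d/N$ of its counterpart in the true program with normally perturbed prices. This order is best possible, and it is negligible on the scale $N^{-1/2}$ as soon as $N/d\to\infty$. The result holds for independent right-hand sides (Section 3) and, for linear simple recourse, under a well-conditioned normal copula (Section 4).

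(iii) When the expected penalties are also smooth, the usual approximation by a quadratic program has worst-case error of order $d/N$. Under inequality constraints it can therefore require $N/d^2\to\infty$ (Section 5).

## 1. Introduction

We deal with the stochastic program with convex simple recourse

$$\text{maximize}\quad f(x;F)=c^Tx-E_F\sum_{i=1}^m\varphi_i(a_i^Tx;b_i)\quad\text{on the set }\mathscr X \tag{1.1}$$

where

- $\mathscr X$ is any nonempty closed convex subset of $R^n$,
- the price vector $c$ and the matrix $A$ with rows $a_i^T$ are nonrandom,
- $\varphi_i(\cdot\,;b_i)$ is a finite convex penalty, integrable at each point, with right derivative $\psi_i(\cdot\,;b_i)$,
- $F$ is the distribution of $b=(b_1,\dots,b_m)$, with marginals $F_i$.

The main example is linear simple recourse,

$$\varphi_i(t;b_i)=q_i(t-b_i)^+,\qquad q_i>0. \tag{1.2}$$

The vector $Ax$ is called the *tender*. Let $L$ be the linear space parallel to the affine hull of $A\mathscr X$, and put $d=\dim L\le\min(m,n)$. We suppose $d\ge1$. By *the* optimal solution of a program we mean the one of least Euclidean norm. If none exists, the solution and its tender are given the value $\infty$.

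Let $F_N$ be the empirical distribution of independent observations $b^1,\dots,b^N$. Denote the optimal solutions for $F$ and $F_N$ by $x(F)$ and $x(F_N)$, and their tenders by $X$ and $Y_N$. Dupačová [2] proved asymptotic normality of $x(F_N)$ for (1.2) without constraints. She pointed to inequality constraints as the source of difficulty, and handled them under strict complementarity for contaminated and parametric distributions. The limit theory with constraints was developed later, see [3], [9], [19], and [10] for linear programs with an estimated right-hand side. It concerns one fixed program as $N\to\infty$. It does not say how large $N$ must be for a program of a given size, or for one that is close to degeneracy.

To answer this question we compare $Y_N$ with the optimal tender $Y_N^G$ of the program

$$\text{maximize}\quad f(x;F)-N^{-1/2}\zeta^TAx\quad\text{on }\mathscr X,\qquad \zeta\sim N(0,V), \tag{1.3}$$

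where $V$ is the variance matrix of $(\psi_i(X_i;b_i))_{i\le m}$. This is the true program with normally perturbed prices. Linear perturbations of the true program are familiar in fixed dimension, see Shapiro [19]. Distributions are compared by the truncated Wasserstein distance

$$W(Y,Y')=\inf\big(E\min\{1,|Y-Y'|^2\}\big)^{1/2}.$$

The infimum is over all couplings, $|\cdot|$ is the Euclidean norm, and $\infty$ is at distance 1 from every other point. Our main estimate is

$$W(Y_N,Y_N^G)\le C\sqrt d/N\qquad\text{for }N\ge Cd. \tag{1.4}$$

It needs a nonempty bounded optimal set and local assumptions on the penalties near $X$. For (1.2), the local assumptions hold if the $q_i$ and the marginal densities near $X_i$ are bounded away from zero and infinity. The constant depends only on these local bounds, and not otherwise on $m$, $n$, $A$, $c$ or $\mathscr X$. No constraint qualification or complementarity condition is used. In particular, for any 1-Lipschitz function with values in $[0,1]$, its expectations at the whole vectors $\sqrt N(Y_N-X)$ and $\sqrt N(Y_N^G-X)$ differ by at most $C\sqrt{d/N}$.

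The paper proceeds as follows:

(i) An exact invariance property of optimal solutions is established (Section 2).

(ii) Estimate (1.4) is proved for independent $b_i$ and shown to be sharp (Section 3). For (1.2) it is extended to $b$ with a well-conditioned normal copula (Section 4).

(iii) The loss caused by replacing $f$ in (1.3) with its quadratic expansion is determined (Section 5).

Random matrices $A$, nonseparable recourse and other forms of dependence are not covered.

Throughout, $K\ge1$ is the constant in the assumptions, and $C$ denotes positive constants depending only on $K$. Further, $\Phi$ is the standard normal distribution function and $\|\cdot\|_p$ is the $L^p$ norm of a random variable.

## 2. Comonotone penalties

The minimizer of a random convex function of one variable lies to the left of $t$ when the derivative at $t$ is positive. Its distribution is therefore determined by the one-point distributions of the derivative, a fact long used for M-estimates of location [6]. The exact density of regression quantiles [11] likewise involves the error distributions only at the fitted values. The following multidimensional statement appears to be new.

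**Theorem 1.** Assume

(i) $f_0$ is a closed proper convex function on $R^n$, and $a_1,\dots,a_m\in R^n$.

(ii) $\rho_1,\dots,\rho_m$ are independent random finite convex functions on $R$, and so are $\tilde\rho_1,\dots,\tilde\rho_m$.

(iii) For each $i$ and each fixed $t$, the right derivatives $\rho_i'(t)$ and $\tilde\rho_i'(t)$ have the same distribution.

Then the least-norm minimizers of

$$f_0(x)+\sum_i\rho_i(a_i^Tx)\qquad\text{and}\qquad f_0(x)+\sum_i\tilde\rho_i(a_i^Tx)$$

have the same distribution on $R^n\cup\{\infty\}$.

**Proof.** First add $\varepsilon|x|^2$ to $f_0$, so that all minimizers exist and are unique. Take the two families independent of each other and exchange $\rho_i$ for $\tilde\rho_i$ one index at a time.

In the step for index $i$, condition on all the other terms and call their sum $f_1$. The function

$$v(t)=\min\{f_1(x):a_i^Tx=t\}$$

is convex and finite on an interval $I$. For $t\in I$ the minimum is attained at a unique point $x(t)$. The minimizer of $f_1(x)+\rho_i(a_i^Tx)$ is $x(\hat t)$, where $\hat t\in I$ is the unique minimizer of $v+\rho_i$. For $t$ in the interior of $I$,

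$$\hat t\le t\iff \rho_i'(t)\ge -v'(t).$$

By (ii) and (iii), the exchange does not alter the conditional probability of this event. These probabilities determine the distribution of $\hat t$, the case of a one-point $I$ being trivial. Hence the distribution of $x(\hat t)$ is unchanged.

Now let $\varepsilon\to0$. The regularized minimizer converges to the least-norm minimizer if a minimizer exists. Otherwise it tends to $\infty$, since any finite cluster point would be a minimizer. Equality of distributions passes to this limit in the one-point compactification of $R^n$. ∎

For a random finite convex function $\rho$, let $Q(t,z)$ be the $\Phi(z)$-quantile of $\rho'(t)$. It is nondecreasing in $t$. With $Z$ standard normal, we call

$$\tilde\rho(t)=\int_0^tQ(s,Z)\,ds \tag{2.1}$$

the *comonotone version* of $\rho$. For every $s$, the variable $Q(s,Z)$ is distributed as $\rho'(s)$. Letting $s\downarrow t$ shows that (iii) holds.

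**Example.** Consider (1.2) with independent $b_i$ and arbitrary marginals. The optimal solution $x(F_N)$ keeps its distribution if each empirical marginal distribution function is replaced by

$$t\mapsto N^{-1}\times\big(\text{the }\Phi(Z_i)\text{-quantile of the binomial distribution }Bi(N,F_i(t))\big),$$

with $Z_1,\dots,Z_m$ independent. Thus, for every $N$, the empirical program is equivalent in this sense to a parametric program with $m$ normal parameters.

The replacement removes the local oscillation of the empirical process. That oscillation limits the usual method, in which the solution is compared with a function of the empirical gradient at $X$. Already for one sample quantile, the error of the usual method is of order $N^{-3/4}$ [8], whereas (1.4) gives $N^{-1}$.

## 3. Independent right-hand sides

Normal approximation in growing dimension has been studied mainly for unconstrained regression. For smooth losses see [7], [16], [14]. For nonsmooth losses see [5], and [4], where linear functionals of a smoothed regression quantile are shown to be asymptotically normal if the sample is large compared with the $8/3$ power of the dimension. In fixed dimension and without constraints, Portnoy [17] obtained the accuracy $N^{-1/2}\log^{3/2}N$ for normalized regression quantiles, under a Cramér-type condition on the design. Wasserstein bounds for sums of independent vectors are given in [20], [1].

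For use in Section 4, we allow the observations to have different distributions. In this section all $mN$ variables $b_i^\nu$ are independent, and $F_i$ is the average of the distributions of $b_i^1,\dots,b_i^N$. Let $\sigma_{i\nu}(t)$ be the standard deviation of $\psi_i(X_i+t;b_i^\nu)$. In (1.3) we take

$$V=\operatorname{diag}(\sigma_i^2),\qquad \sigma_i^2=N^{-1}\sum_\nu\sigma_{i\nu}^2(0).$$

For identically distributed observations this agrees with Section 1. Put

$$R(y)=E_F\sum_i\varphi_i(X_i+y_i;b_i),\qquad \mu_i(t)=E_F\,\psi_i(X_i+t;b_i),$$

$$\delta=1/K,\qquad \mathcal B=\{y\in L:|y|\le\delta\}.$$

**Theorem 2.** Let the $b_i^\nu$ be independent. Assume

(i) The set of optimal solutions of (1.1) is nonempty and bounded.

(ii) $R(y)-|y|^2/(2K)$ is convex on $\mathcal B$.

(iii) For all $i,\nu$ and $|t|\le\delta$, the variable $\xi=\psi_i(X_i+t;b_i^\nu)-E\psi_i(X_i+t;b_i^\nu)$ satisfies

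$$E|\xi|^3e^{|\xi|/K}\le K\,E\xi^2. \tag{3.1}$$

(iv) $|\sigma_{i\nu}(t)-\sigma_{i\nu}(0)|\le K|t|$ for all $i,\nu$ and $|t|\le\delta$.

Then there is a constant $C$, depending only on $K$, such that

$$W(Y_N,Y_N^G)\le C\sqrt d/N\qquad\text{for }N\ge Cd.$$

Strong convexity, as in (ii), is a standard assumption in quantitative stability theory, see e.g. [18]. Condition (3.1) implies $E\xi^2\le K^2$. With a suitable constant, it holds for uniformly bounded variables, and also for variables with a bounded exponential moment and variance bounded below.

For (1.2) with identically distributed observations, suppose that

$$1/K\le q_i\le K,\quad\text{and } F_i \text{ has a density with values in } [1/K,K] \text{ on } [X_i-1/K,\,X_i+1/K]. \tag{3.2}$$

Then $F_i(X_i+t)$ is bounded away from 0 and 1 for $|t|\le1/(2K)$, and (ii)–(iv) hold with a larger constant depending only on $K$.

**Notation for the proofs.** From now on tenders are measured from $X$. Let $\Pi$ be the orthogonal projector on $L$ and put $h_i=\Pi_{ii}$. Then $\sum h_i=d$, and $y_i^2\le h_i|y|^2$ for $y\in L$. Define

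$$g(y)=\inf\{-c^Tx:x\in\mathscr X,\ Ax=X+y\}.$$

By (i), $\mathscr X$ has no recession direction $z\ne0$ with $Az=0$ and $c^Tz\ge0$. Hence $g$ is a closed proper convex function with domain in $L$, and the infimum, when finite, is attained on a bounded set. The optimal tenders of (1.3) are the minimizers of

$$G(y)=g(y)+R(y)+N^{-1/2}\zeta^Ty.$$

We shall repeatedly use an elementary perturbation bound. Let $y_1,y_2$ minimize convex functions $G_1,G_2$ on a convex subset of $L$ on which $G_1(y)-\alpha|y|^2/2$ is convex. Suppose that $G_1=G_2+D$, and that the directional derivatives satisfy $D'(y_2;\Delta)\ge w^T\Delta$ for all $\Delta\in L$. Then

$$|y_1-y_2|\le|\Pi w|/\alpha. \tag{3.3}$$

Indeed, for $\Delta=y_1-y_2$ we have $w^T\Delta\le G_1'(y_2;\Delta)\le-\alpha|\Delta|^2$.

The first lemma is a form of the quantile inequality of Komlós, Major and Tusnády [12], under Sakhanenko's condition (3.1); see the survey [15]. We include a proof because uniformity of the constant is essential.

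**Lemma 1.** Let $S$ be a sum of independent centered variables satisfying (3.1). Let $s^2=ES^2$, and let $Q(z)$ be the $\Phi(z)$-quantile of $S$. Then $|Q(z)-sz|\le C(1+z^2)$ for all $z$.

**Proof.** Put $\ell(\lambda)=\log Ee^{\lambda S}$ for $|\lambda|\le1/K$. Under the exponentially tilted measure $P_\lambda$, the third absolute central moments of the summands add up to at most $8Ks^2$. This follows from (3.1) and $Ee^{\lambda\xi}\ge1$. Hence $|\ell'''|\le8Ks^2$ and $\ell(\pm1/K)\le Cs^2$. Chernoff's bound gives $|Q(z)|\le C(1+s^2+z^2)$. This proves the assertion when $s\le C_0(1+|z|)$, for any fixed $C_0$.

Let $x\ge0$ with $(1+x)/s$ sufficiently small. Choose $\lambda$ with $\ell'(\lambda)=sx$, and put $\theta=\lambda\sqrt{\ell''(\lambda)}$. Taylor's formula yields

$$\theta=x+O(x^2/s),\qquad \lambda sx-\ell(\lambda)=x^2/2+O(x^3/s).$$

If $T$ denotes $S$ standardized under $P_\lambda$, then

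$$P(S>sx)=e^{\ell(\lambda)-\lambda sx}\,E_\lambda[e^{-\theta T};\,T>0].$$

By the Berry–Esseen theorem, the last expectation is $M(\theta)+O(1/s)$, where $M(\theta)=e^{\theta^2/2}(1-\Phi(\theta))$. On $[0,\infty)$ we have $M(\theta)\ge1/(C(1+\theta))$, and $(\log M)'$ is bounded. Therefore

$$\log P(S>sx)=\log(1-\Phi(x))+O((1+x)^3/s).$$

The same holds for $P(S\le-sx)$. The normal hazard rate is at least $(1+x)/C$ on $[x/2-1,\infty)$. It follows that

$$\Phi^{-1}\big(P(S\le sx)\big)=x+O((1+x^2)/s)$$

for $x$ of either sign with $(1+|x|)/s$ small. Apply this at $x_\pm=z\pm C_1(1+z^2)/s$, choosing first $C_1$ and then $C_0$ large. For $s>C_0(1+|z|)$ we obtain $sx_-\le Q(z)\le sx_+$. ∎

**Lemma 2.** Let $u_1,\dots,u_m$ be independent random functions on $R$ with $Eu_i(t)=0$ and $|u_i(t)|\le\Lambda_i$ for all $t$. Then

$$\Big\|\sup_{\Delta\in L,\,|\Delta|\le r}\Big|\sum_i\int_0^{\Delta_i}u_i(t)\,dt\Big|\,\Big\|_4\le6r\Big(\sum_ih_i\|\Lambda_i\|_4^2\Big)^{1/2}.$$

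**Proof.** The $i$-th integral is a centered $\Lambda_i$-Lipschitz function of $\Delta_i$ vanishing at zero. Let $\epsilon_i$ be independent random signs. By symmetrization and the contraction inequality [13, Lemma 6.3 and Theorem 4.12], the left side is at most

$$4\,\Big\|\sup_\Delta\Big|\sum_i\epsilon_i\Lambda_i\Delta_i\Big|\,\Big\|_4=4r\,\big\|\,|\Pi(\epsilon_i\Lambda_i)_i|\,\big\|_4.$$

Given the $\Lambda_i$, the fourth moment of the last Euclidean norm is at most $3(\sum h_i\Lambda_i^2)^2$. Minkowski's inequality completes the proof. ∎

**Lemma 3.** Assume (i) and (ii), and let $\zeta$ be any centered normal vector whose variance matrix has norm at most $K^2$. Let $y^\circ$ minimize $G$ on $\mathcal B$. Then $y^\circ$ is a function of $\Pi\zeta$, and

$$\|y_i^\circ-Ey_i^\circ\|_8\le C\sqrt{h_i/N},\qquad \sum_i\|y_i^\circ\|_8^2\le Cd/N. \tag{3.4}$$

For $N\ge Cd$ we have $P(|y^\circ|>\delta/2)\le e^{-N/C}$. Moreover, $Y_N^G=y^\circ$ whenever $|y^\circ|<\delta$.

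**Proof.** By (3.3), $y^\circ$ is a $KN^{-1/2}$-Lipschitz function of $\Pi\zeta$, and it vanishes for $\zeta=0$. Hence $|Ey^\circ|^2\le E|y^\circ|^2\le Cd/N$. The coordinate $y_i^\circ$ has Lipschitz constant $K\sqrt{h_i/N}$. Gaussian concentration gives the first bound in (3.4) and the tail bound, and summation gives the second bound in (3.4). If $|y^\circ|<\delta$, then $y^\circ$ is a strict local minimizer of the convex function $G$, and so its only global minimizer. ∎

**Proof of Theorem 2.**

*Step 1. Two comonotone terms for each row.* Since $\sigma_{i\nu}^2(0)\le K^2$, the observations of row $i$ can be split into groups $I_{i1},I_{i2}$ whose sums of $\sigma_{i\nu}^2(0)$ differ by at most $K^2$. Let $m_{ij}(t)$, $s_{ij}(t)$ and $Q_{ij}(t,z)$ be the mean, the standard deviation and the $\Phi(z)$-quantile of $\sum_{\nu\in I_{ij}}\psi_i(X_i+t;b_i^\nu)$. By the choice of the groups and by (iv),

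$$\big|s_{ij}(0)-\sigma_i\sqrt{N/2}\big|\le K,\qquad |s_{ij}(t)-s_{ij}(0)|\le K\sqrt N\,|t|\quad(|t|\le\delta). \tag{3.5}$$

Let $Z_{ij}$ be $2m$ independent standard normal variables. Apply Theorem 1 to the $2m$ group sums of penalties and their comonotone versions. It shows that $Y_N$ is distributed as a certain minimizer $\tilde Y$ of

$$H(y)=g(y)+N^{-1}\sum_{i,j}\int_0^{y_i}Q_{ij}(t,Z_{ij})\,dt,$$

with $\tilde Y=\infty$ if $H$ has no minimizer.

Put

$$Z_i=(Z_{i1}+Z_{i2})/\sqrt2,\qquad U_i=(Z_{i1}-Z_{i2})/\sqrt2,\qquad \zeta_i=\sigma_iZ_i.$$

Let $G$ and $y^\circ$ correspond to this $\zeta$. For $|t|\le\delta$ define $e_{ij}$ by

$$Q_{ij}(t,z)=m_{ij}(t)+\sigma_i\sqrt{N/2}\;z+\big(s_{ij}(t)-s_{ij}(0)\big)z+e_{ij}(t,z), \tag{3.6}$$

and put $e_{ij}=0$ for $|t|>\delta$. By construction, Lemma 1 and (3.5),

$$Ee_{ij}(t,Z_{ij})=0,\qquad |e_{ij}(t,z)|\le C(1+z^2). \tag{3.7}$$

*Step 2. The errors add up to order $\sqrt d$.* Write $e_i(t)=e_{i1}(t,Z_{i1})+e_{i2}(t,Z_{i2})$ and

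$$\Gamma(r)=\sup_{\Delta\in L,\,|\Delta|\le r}\Big|\sum_i\int_0^{\Delta_i}e_i(y_i^\circ+t)\,dt\Big|.$$

We claim that

$$\|\Gamma(r)\|_4\le Cr\sqrt d. \tag{3.8}$$

Lemma 2 does not apply directly, because $y^\circ$ depends on the same variables as the $e_i$. This is the reason for using two groups.

Put $\bar e_i(t,z)=E[e_i(t)\mid Z_i=z]$. It is a sum of two terms of the form $Ee_{ij}(t,(z+U)/\sqrt2)$, with $U$ standard normal. The derivative of such a term in $z$ is $E[U\,e_{ij}(t,(z+U)/\sqrt2)]$. Thus (3.7) gives

$$E\bar e_i(t,Z_i)=0,\qquad |\bar e_i(t,z)|+|\partial_z\bar e_i(t,z)|\le C(1+z^2). \tag{3.9}$$

Let $\Pi'$ be the orthogonal projector on $\{(\sigma_iy_i)_i:y\in L\}$. Its rank is at most $d$. The vector $\Pi\zeta$, and hence $y^\circ$, is a function of $\Pi'Z$. With a new independent standard normal vector $Z''$, put

$$Z'=(I-\Pi')Z+\Pi'Z''.$$

Then $Z'$ is standard normal and independent of $y^\circ$, and $Z_i-Z_i'$ is centered normal with variance $2\Pi'_{ii}$. Decompose

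$$e_i=\big[e_i-\bar e_i(\cdot,Z_i)\big]+\big[\bar e_i(\cdot,Z_i)-\bar e_i(\cdot,Z_i')\big]+\bar e_i(\cdot,Z_i').$$

For the first part, condition on $Z$. Then $y^\circ$ is fixed, and the functions are independent, centered and bounded by $C(1+Z_i^2+U_i^2)$. Lemma 2 bounds the conditional $L^4$ norm of their contribution by $Cr(\sum h_i(1+Z_i^2)^2)^{1/2}$. The $L^4$ norm of this bound is at most $Cr\sqrt d$.

By (3.9) and the Cauchy–Schwarz inequality, the second part contributes at most

$$Cr\Big(\sum_i(1+Z_i^2+Z_i'^2)^2(Z_i-Z_i')^2\Big)^{1/2}.$$

By the inequalities of Minkowski and Hölder, its $L^4$ norm is at most $Cr(\sum\Pi'_{ii})^{1/2}\le Cr\sqrt d$.

For the third part, condition on $y^\circ$. The functions are then independent, centered and bounded by $C(1+Z_i'^2)$, so Lemma 2 again gives $Cr\sqrt d$. This proves (3.8).

*Step 3. The change of the variances.* Put $\lambda_i=|Z_{i1}|+|Z_{i2}|$ and

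$$\Xi=K\sqrt N\Big(\sum_i\lambda_i^2(y_i^\circ)^2\Big)^{1/2},\qquad \Theta=\max_{\Delta\in L,\,|\Delta|=1}\sum_i\lambda_i\Delta_i^2.$$

By (3.4),

$$\|\Xi\|_4^2\le K^2N\sum_i\|\lambda_i\|_8^2\,\|y_i^\circ\|_8^2\le Cd. \tag{3.10}$$

The expected squared Frobenius norm of $\Pi\operatorname{diag}(\lambda_i-E\lambda_i)\Pi$ is $\sum h_i^2\operatorname{var}\lambda_i\le2d$. Hence $E\Theta\le2+\sqrt{2d}$. Also, $\Theta$ is a $\sqrt2$-Lipschitz function of $(Z_{ij})$. By Gaussian concentration and Lemma 3, the event

$$\Omega=\{|y^\circ|\le\delta/2,\ \ \Theta\le\sqrt N/(4K^2)\}$$

has probability at least $1-2e^{-N/C}$ when $N\ge Cd$.

*Step 4. Conclusion.* Fix $0<r\le\delta/2$, and let $\Delta\in L$ with $|\Delta|=r$. On $\Omega$, assumption (ii) gives $G(y^\circ+\Delta)-G(y^\circ)\ge r^2/(2K)$. The first two terms of (3.6), summed over $j$, equal $N\mu_i(t)+\sqrt N\zeta_i$. Therefore, by (3.5),

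$$\begin{aligned}N[H(y^\circ+\Delta)-H(y^\circ)]&\ge\frac{Nr^2}{2K}-K\sqrt N\sum_i\lambda_i\big(|y_i^\circ||\Delta_i|+\Delta_i^2\big)-\Gamma(r)\\&\ge\frac{Nr^2}{4K}-r\,\Xi-\Gamma(r).\end{aligned}$$

If the right side is positive, the closed convex function $H$ attains its minimum, and all its minimizers lie within $r$ of $y^\circ=Y_N^G$. By (3.8), (3.10) and Markov's inequality,

$$P\big(\Omega,\ |\tilde Y-Y_N^G|>r\big)\le Cd^2/(Nr)^4,$$

where the event includes the case $\tilde Y=\infty$. After enlarging $C$, the bound holds for all $0<r\le1$. Integrating its minimum with 1 against $2r\,dr$, we get

$$W^2(Y_N,Y_N^G)\le Cd/N^2+2e^{-N/C}\le Cd/N^2.\qquad∎$$

**Example (the order is best possible).** Let $d\le N$ and $k=\lceil N/2\rceil$. Take (1.2) with $A=I$, $\mathscr X=R^d$, $q_i=1$, independent $b_i$ uniform on $[0,1]$, and

$$c_i=\tau=(k-\tfrac18)/N\in[\tfrac38,\tfrac78].$$

Then (3.2) holds with $K=8$. Each coordinate of $x(F_N)$ is a $k$-th order statistic, with bias

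$$\frac k{N+1}-\tau=\frac{1/8-\tau}{N+1}\le-\frac1{8N}.$$

Almost surely, the solution of (1.3) is either $c-\zeta/\sqrt N$ or $\infty$. For any coupling put $D=x(F_N)-c+\zeta/\sqrt N$ and $\eta^2=E\min\{1,|D|^2\}$. Since $E|D|^2\le Cd/N\le C$,

$$\frac{\sqrt d}{8N}\le|ED|\le\eta+\big(E|D|^2\,P(|D|>1)\big)^{1/2}\le C\eta.$$

Hence $W(Y_N,Y_N^G)\ge\sqrt d/(CN)$.

## 4. Correlated right-hand sides

Program (1.1) depends on $F$ only through its marginals, so in simulation the $b_i$ can always be drawn independently. Observed data may be dependent, and the dependence affects $x(F_N)$. In particular $V$ need not be diagonal; the variance formula in [2, Section 2] corresponds to diagonal $V$.

Theorem 1 does not apply directly to dependent rows, but it does apply to conditionally independent ones. We carry this out for normal copulas, which include normally distributed right-hand sides. We need the following result of Courtade, Fathi and Pananjady [1].

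> Let $\xi^1,\xi^2,\dots$ be independent, identically distributed, centered vectors in $R^d$ with unit variance matrix. Suppose that $\operatorname{var}\chi(\xi^1)\le C_P\,E|\nabla\chi(\xi^1)|^2$ for all smooth $\chi$. Then $N^{-1/2}\sum_{\nu\le N}\xi^\nu$ can be coupled with a standard normal vector with mean squared distance at most $d(C_P-1)/N$.

**Theorem 3.** Consider linear simple recourse (1.2), with independent observations $b^\nu$ from $F$. Assume

(i) The set of optimal solutions of (1.1) is nonempty and bounded.

(ii) Condition (3.2) holds.

(iii) $b_i=F_i^{-1}(\Phi(\gamma_i))$, where $\gamma\sim N(0,\Sigma)$ and $\Sigma$ is a correlation matrix with eigenvalues in $[1/K,K]$.

Then, with $V$ the variance matrix of $(q_i\mathbf 1\{b_i\le X_i\})_{i\le m}$,

$$W(Y_N,Y_N^G)\le C\sqrt d/N\qquad\text{for }N\ge Cd.$$

**Proof.** Here $\delta\le1/(2K)$ is a sufficiently small constant depending only on $K$, and $\mathcal B$ is the ball of radius $\delta$ in $L$. Put $\alpha=K^{-2}$. By (3.2), $R(y)-\alpha|y|^2/2$ is convex on $\mathcal B$.

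*Step 1. Conditioning.* Write $\gamma^\nu=\omega^\nu+K^{-1/2}\eta^\nu$, where $\omega^\nu\sim N(0,\Sigma-I/K)$ and $\eta^\nu\sim N(0,I)$ are all independent. Given $\omega=(\omega^\nu)$, all the $b_i^\nu$ are independent, and

$$p_{i\nu}(t)=P(b_i^\nu\le X_i+t\mid\omega)=\Phi\big(\sqrt K(\tau_i(t)-\omega_i^\nu)\big),\qquad \tau_i(t)=\Phi^{-1}(F_i(X_i+t)).$$

On $[-\delta,\delta]$ the functions $\tau_i$ are bounded by $C$ and $C$-Lipschitz. Since $\sqrt{\Phi(1-\Phi)}$ is Lipschitz, the conditional standard deviations $\sigma_{i\nu}=q_i\sqrt{p_{i\nu}(1-p_{i\nu})}$ are $C$-Lipschitz there as well.

Let $R^\omega$ be the conditional expectation of the empirical penalty. On $\mathcal B$, the gradient of $R^\omega-R$ is $u(y)=(u_i(y_i))_i$, where

$$u_i(t)=q_iN^{-1}\sum_\nu p_{i\nu}(t)-\mu_i(t).$$

Let $\kappa_i$ be the Lipschitz constant of $u_i$ on $[-\delta,\delta]$. The derivative of $u_i$ with respect to $\tau_i$ is an average of $N$ independent centered functions that are bounded together with their derivatives. Its supremum is at most its absolute value at one point plus the integral of the absolute value of its derivative. Hence

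$$\|\kappa_i\|_4\le CN^{-1/2}. \tag{4.1}$$

For $\Delta\in L$,

$$\sum_i\kappa_i\Delta_i^2\le\Big(\frac\alpha4+\sum_ih_i\kappa_i\mathbf 1\{\kappa_i>\alpha/4\}\Big)|\Delta|^2.$$

The sum in parentheses exceeds $\alpha/4$ with probability at most $(4/\alpha)^4\sum h_iE\kappa_i^4\le Cd/N^2$. Outside this event, $R^\omega(y)-\alpha|y|^2/4$ is convex on $\mathcal B$. By (3.3), the minimizer $y^\omega$ of $g+R^\omega$ on $\mathcal B$ then satisfies $|y^\omega|\le C|\Pi u(0)|$.

The vector $u(0)$ is a centered $CN^{-1/2}$-Lipschitz function of a standard normal vector. By the Gaussian Poincaré inequality, $E|\Pi u(0)|^2\le Cd/N$. Gaussian concentration now gives an event $\Omega$, determined by $\omega$, on which the above strong convexity holds and $|y^\omega|\le\delta/2$, and for which

$$P(\Omega^c)\le Cd/N^2,\qquad E[\,|y^\omega|^2;\Omega\,]\le Cd/N. \tag{4.2}$$

On $\Omega$, Theorem 2 applies conditionally on $\omega$, with optimal tender $y^\omega$ and with a constant depending only on $K$. Put $(\sigma_i^\omega)^2=N^{-1}\sum_\nu\sigma_{i\nu}^2(y_i^\omega)$, and let $Z$ be standard normal and independent of $\omega$. Let $Y'$ be the optimal tender of the conditional version of (1.3), whose objective in terms of tenders is

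$$G_1(y)=g(y)+R^\omega(y)+N^{-1/2}\sum_i\sigma_i^\omega Z_iy_i.$$

Put $Y'=\infty$ outside $\Omega$. Mixing the conditional couplings gives

$$W^2(Y_N,Y')\le Cd/N^2. \tag{4.3}$$

*Step 2. The normal vector.* Put $\bar\sigma_i^2=E\sigma_{i\nu}^2(0)$; then $1/C\le\bar\sigma_i\le C$. Write $Z=N^{-1/2}\sum_\nu Z^\nu$, with independent standard normal $Z^\nu$ independent of $\omega$, and define

$$\xi_i^\nu=q_ip_{i\nu}(0)-\mu_i(0)+\bar\sigma_iZ_i^\nu.$$

By the law of total covariance, $\xi^\nu$ has variance matrix $V$. It is a $C$-Lipschitz image of a standard normal vector, so its Poincaré constant is at most $C$. Consequently the eigenvalues of $V$ lie in $[1/C,C]$, the lower bound coming from the terms $\bar\sigma_iZ_i^\nu$.

Apply the quoted result to the vectors $\Pi\xi^\nu$, standardized in $L$. On an extended probability space there is $\zeta\sim N(0,V)$ such that

$$E|\Pi(\zeta'-\zeta)|^2\le Cd/N,\qquad \zeta'=N^{-1/2}\sum_\nu\xi^\nu=\sqrt N\,u(0)+(\bar\sigma_iZ_i)_i. \tag{4.4}$$

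Let $G$ and $y^\circ$ correspond to this $\zeta$. Lemma 3 applies with $1/\delta$ in place of $K$.

*Step 3. Comparison.* On $\Omega$ let $y'$ minimize $G_1$ on $\mathcal B$. By (3.3), $|y'-y^\circ|\le C|\Pi w|$, where

$$w=[u(y^\circ)-u(0)]+N^{-1/2}\big((\sigma_i^\omega-\bar\sigma_i)Z_i\big)_i+N^{-1/2}(\zeta'-\zeta).$$

By (4.1) and (3.4), the first term has mean squared norm at most $\sum\|\kappa_i\|_4^2\|y_i^\circ\|_4^2\le Cd/N^2$.

For the second term, $\sigma_i^\omega$ is within $C|y_i^\omega|$ of $(N^{-1}\sum_\nu\sigma_{i\nu}^2(0))^{1/2}$. The latter differs from $\bar\sigma_i$ by at most $CN^{-1/2}$ in $L^2$. Since $Z$ is independent of $\omega$, the projection of the second term has, on $\Omega$, mean squared norm

$$N^{-1}\sum_ih_iE[(\sigma_i^\omega-\bar\sigma_i)^2;\Omega]\le CN^{-1}\big(d/N+E[\,|y^\omega|^2;\Omega\,]\big)\le Cd/N^2.$$

The third term is covered by (4.4). Thus $E[\,|y'-y^\circ|^2;\Omega\,]\le Cd/N^2$.

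By Lemma 3, (4.2) and Chebyshev's inequality, outside an event of probability $Cd/N^2$ both $y^\circ$ and $y'$ have norm less than $\delta$. They then coincide with $Y_N^G$ and $Y'$. Hence $W^2(Y',Y_N^G)\le Cd/N^2$, and (4.3) completes the proof. ∎

## 5. Quadratic approximations

The classical limit distributions [9], [19] are obtained by expanding the expected penalty to second order. Assume that there are numbers $k_i\ge1/K$ with

$$|\mu_i(t)-\mu_i(0)-k_it|\le Kt^2\qquad\text{for }|t|\le1/K. \tag{5.1}$$

For (1.2) under (3.2), this holds with a suitable constant if the marginal densities are uniformly Lipschitz near the points $X_i$. Let $Y_N^Q$ be the minimizer of

$$g(y)+\sum_i\big(\mu_i(0)y_i+\tfrac12k_iy_i^2\big)+N^{-1/2}\zeta^Ty. \tag{5.2}$$

The constraints are kept exactly in (5.2), so any loss of accuracy comes from the expansion alone.

**Theorem 4.**

a) Under (5.1) and the assumptions of Theorem 2 or of Theorem 3, put $\beta=EY_N^Q$, with tenders measured from $X$. Then for $N\ge Cd$,

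$$W(Y_N,Y_N^Q)\le C\Big(\frac{\sqrt d}N+\Big(\sum_i\beta_i^4\Big)^{1/2}\Big),\qquad \Big(\sum_i\beta_i^4\Big)^{1/2}\le\frac{Cd}N.$$

b) There is an absolute constant $C$ with the following property. For every $d\ge C$ there is a program with penalties (1.2), independent $b_i$, nonnegativity constraints and one linear equation, which satisfies the assumptions of a) with an absolute $K$, and for which

$$W(Y_N,Y_N^Q)\ge d/(CN)\qquad\text{for all }N\ge Cd.$$

**Proof.** a) By (5.1), $R$ is differentiable at 0, so (5.2) is minimized at 0 when $\zeta=0$. The proof of Lemma 3 therefore gives (3.4) and the tail bound for $Y_N^Q$ as well.

If $|Y_N^Q|<\delta$, compare $G$ with (5.2) on $\mathcal B$ by means of (3.3). We may take $w_i=\mu_i(y_i)-\mu_i(0)-k_iy_i$ at $y=Y_N^Q$, which gives

$$|y^\circ-Y_N^Q|^2\le C\sum_i(Y_{N,i}^Q)^4.$$

By (3.4), the right side has expectation at most $C(\sum\beta_i^4+d/N^2)$. Moreover $(\sum\beta_i^4)^{1/2}\le|\beta|^2\le Cd/N$. Theorem 2 or Theorem 3 completes the proof of a).

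b) Take variables $x_0,\dots,x_d$, $A=I$, $q_i=1$ and

$$\mathscr X=\{x\ge0:\ x_0=d^{-1/2}(x_1+\dots+x_d)\}.$$

For $j\ge1$ let $b_j$ be uniform on $[-\frac12,\frac12]$ and $c_j=\frac12$. Let $F_0(t)=\frac14+t+t^2$ on the same interval and $c_0=\frac14$. Then $x(F)=0$ is the unique optimal solution, and (3.2) and (5.1) hold with $K=4$ and $k_i=1$.

Put $w=-\zeta/\sqrt N$, $\varepsilon=\sqrt{d/N}\le1$ and

$$T(\lambda)=d^{-1/2}\sum_{j\ge1}\big(w_j-\lambda d^{-1/2}\big)^+.$$

The slope of $T$ at $\lambda$ is minus the fraction of indices $j\ge1$ with $w_j>\lambda d^{-1/2}$.

Let $v$ and $v'$ be the zeroth coordinates of $Y_N^G$ and $Y_N^Q$. On the event $|y^\circ|<\delta$, the optimality conditions give

$$v=T(\lambda),\quad\lambda=v+v^2-w_0;\qquad v'=T(\lambda'),\quad\lambda'=v'-w_0.$$

Let $\theta\in[0,1]$ be the mean of $-T'$ between $\lambda$ and $\lambda'$. Then $v'-v=\theta(\lambda-\lambda')$, that is,

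$$v'-v=\frac{\theta}{1+\theta}\,v^2\ge0. \tag{5.3}$$

If $\lambda=\lambda'$, then $v=v'=0$ and (5.3) holds with any $\theta$.

For fixed $a$ we have $T(a\varepsilon)/\varepsilon=d^{-1}\sum_{j\ge1}(-\zeta_j-a)^+$, with independent $\zeta_j\sim N(0,\frac14)$. Also $w_0/\varepsilon=-\zeta_0/\sqrt d$. None of these quantities depends on $N$, and $E\zeta_j^+<\frac15$. By the law of large numbers, for large $d$ the following hold together with probability at least $\frac12$:

$$|w_0|\le\varepsilon/20,\qquad T(-\varepsilon/20)\le\varepsilon/4,\qquad T(\varepsilon)\ge\varepsilon/C,\qquad -T'\ge1/C\ \text{ on }(-\infty,\varepsilon).$$

In that case $\lambda,\lambda'\ge-\varepsilon/20$, so $v,v'\le\varepsilon/4$, and in turn $\lambda,\lambda'\le\varepsilon$. Therefore $v\ge\varepsilon/C$ and $\theta\ge1/C$. By (5.3), $v'-v\ge\varepsilon^2/C$.

The function $\chi(y)=\min\{1,y_0^+\}$, with $\chi(\infty)=0$, is 1-Lipschitz for the truncated distance. Hence

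$$W(Y_N^G,Y_N^Q)\ge E\chi(Y_N^Q)-E\chi(Y_N^G)\ge\frac d{CN}-2e^{-N/C}.$$

Subtracting the bound $C\sqrt d/N$ of Theorem 2 proves b) for large $d$. ∎

If $\mathscr X$ is defined by linear equations only, then $Y_N^Q$ is linear in $\zeta$ and $\beta=0$. Part a) then gives a normal approximation of the whole tender as soon as $N/d\to\infty$. For $\mathscr X=R^n$ and $A$ of rank $n$, the resulting variance matrix for $\sqrt N(x(F_N)-x(F))$ is

$$(A^TDA)^{-1}A^TVA\,(A^TDA)^{-1},\qquad D=\operatorname{diag}(k_i),$$

which for diagonal $V$ is the matrix found in [2].

Inequality constraints change this. In the program of part b), each of $d$ degenerate constraints shifts the solution by an amount of order $N^{-1/2}$, and all these shifts accumulate in one tender. When $N/d\to\infty$ and $N/d^2\to0$, the error of the quadratic approximation on the scale $N^{-1/2}$ tends to infinity, while that of (1.3) tends to zero.
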